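\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\setlist[enumerate]{label=\normalfont(\roman*)}
\setlist{noitemsep}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\1{\mathbf{1}}
\def\dd{\,\mathrm{d}}
\def\cplx{\mathcal{K}}
\def\Cech{\v{C}ech}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\title{A Sliding-Window Proof of the Law of Large Numbers\\ for Hybrid Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
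\maketitle

\begin{abstract}
In this article, we give a short proof of the law of large numbers for multi-parameter
hybrid transforms of Hacquard and Lebovici. We slide a cube over a point cloud and
integrate the transform of the points that it contains. The result is a polynomial in the
side of the cube, whose leading coefficient is the transform of the whole cloud. The
ergodic theorem then gives the limit, without persistence theory. The convergence is
locally uniform and the limit is explicit. The published statement omits three hypotheses,
and we show by counterexamples that it fails without any one of them. The third is an
integrability condition. We prove that it excludes no filtration for which finite moments
suffice.
\end{abstract}

\section{Introduction}

The Euler characteristic of a filtered simplicial complex is a signed count of simplices.
The \emph{hybrid transforms} of \citet{L24} integrate this count against a kernel, after
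projecting the filtration parameters onto a line. \citet{HL24} use these transforms as
descriptors of data and study them on random point clouds. Their multi-parameter limit
theorem (Theorem~14, in Section~6.2 of their article) asserts that, for a stationary
ergodic point process with finite moments, the transform of the points in a large cube,
divided by the volume of the cube, converges almost surely. This is the theorem that we
consider here.

The only earlier proof that we know is theirs. It expresses the transform through
persistence diagrams and appeals to Theorem~1.5 of \citet{HST18}, where most of the work
is done. That result combines rank estimates for nested filtrations, a law of large
numbers for persistent Betti numbers extending \citet{YSA17}, and a criterion for the
vague convergence of random measures. The multi-parameter laws of large numbers of
\citet{BH21} also build on \citet{HST18}.

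It is tempting to apply the ergodic theorem to the simplices instead. However, $n$ nearby
points may span $2^n-1$ simplices, so finite moments do not make the number of simplices
integrable, even for the \Cech{} filtration. One has to retain the cancellations in the
alternating sum. We do so by writing the transform in a large cube as an exact average of
transforms in small windows. The ingredients of this idea are classical in stochastic
geometry. Ergodic theorems for additive functionals go back to \citet{NZ79}, and
\citet[Chapter~9]{SW08} use translative integral formulae and dilated windows to recover
the densities of such functionals on random sets. Our contribution is to observe that
the most elementary of these formulae, the one for boxes, is enough for general filters.

\paragraph{Contributions and outline.}
The theorem of \citet{HL24} is false as printed, so we prove a corrected statement. Their
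argument divides by a coordinate $\xi_i$ that is allowed to vanish, applies \citet{HST18}
without its assumption of translation invariance, and discards homology in degrees at
least the ambient dimension. Each of these steps calls for a hypothesis. After fixing
notation in Section~\ref{sec:definitions}, we state the following results in
Section~\ref{sec:stat}.
\begin{itemize}
\item We obtain the law of large numbers, with uniform convergence and a formula for the
limit (Theorem~\ref{thm:main}). The proof takes one page and its only external input is
Wiener's ergodic theorem. It covers the setting of the original argument under the
original moment assumption (Corollary~\ref{cor:cases}).
\item We show that none of the three added hypotheses can be dropped
(Examples~\ref{ex:invariance} to~\ref{ex:rips}). Moreover, once the first two are in
place, Theorem~\ref{thm:main} contains every case in which the published statement is
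true (Proposition~\ref{prop:sharp}).
\item We note that the same proof handles filters that depend on the surrounding
configuration, as well as Euler characteristic profiles (Section~\ref{sec:extensions}).
\end{itemize}
The proofs are gathered in Section~\ref{sec:proofs}.

\section{Topological descriptors}\label{sec:definitions}

We use the following conventions.
\begin{enumerate}
\item We write $\Lambda_L=[-L/2,L/2]^d$, and $X_L=X\cap\Lambda_L$ for $X\subseteq\R^d$.
\item A \emph{simplex} is a finite non-empty set $\sigma\subseteq\R^d$, of dimension
$\#\sigma-1$. Sums over $\sigma\subseteq Y$ run over simplices.
\item A \emph{point process} $\Phi$ is a random locally finite subset of $\R^d$. It is
\emph{stationary} if its law is invariant under translations, and \emph{ergodic} if, in
addition, invariant events have probability $0$ or $1$. It has \emph{finite moments} if
$\E[(\#\Phi_\ell)^p]<\infty$ for all $\ell,p>0$.
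\item The cone $\R^m_+=[0,\infty)^m$ carries the coordinatewise order.
\end{enumerate}

\subsection{Filters and filtrations}

A \emph{filter} is a measurable map $f=(f_1,\ldots,f_m)$ from simplices to
$[0,\infty]^m$ that is non-decreasing for inclusion. As in \citet{HL24}, we always assume
that there are an index $i$ and a non-decreasing function
$\rho:[0,\infty)\to[0,\infty)$ such that
\begin{equation}\label{eq:range}
\|x-y\|\leq\rho\big(f_i(\{x,y\})\big)\qquad\text{whenever } f_i(\{x,y\})<\infty.
\end{equation}
This index $i$ is fixed throughout. The filter is \emph{translation invariant} if
$f(\sigma+z)=f(\sigma)$ for all $\sigma$ and all $z\in\R^d$.

The sublevel sets of $f$ define an $m$-parameter filtration on every finite set
$Y\subseteq\R^d$. Its pushforward along $\xi\in\R^m_+$ consists of the complexes
\[
\cplx_{\xi,s}(Y)=\{\sigma\subseteq Y:\xi\cdot f(\sigma)\leq s\},\qquad s\in\R.
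\]
A simplex with an infinite filter coordinate never enters the filtration, and for such a
simplex we put $\xi\cdot f(\sigma)=\infty$.

The radius $r(\sigma)$ of the smallest ball containing $\sigma$ is the \emph{\Cech{}
filter}, and $\diam\sigma$ is the \emph{Vietoris--Rips filter}. Both are translation
invariant and satisfy~\eqref{eq:range}.

\subsection{Hybrid transforms}

Fix $T>0$ and a complex-valued kernel $\kappa\in L^1(\R)$ supported on $[0,T]$.

\begin{definition}
The \emph{hybrid transform} of a finite set $Y\subseteq\R^d$ is the function
\[
\psi_Y:\xi\in\R^m_+\longmapsto\int_\R\kappa(s)\,\chi\big(\cplx_{\xi,s}(Y)\big)\dd s,
\qquad\text{where }\chi(\cplx)=\sum_{\sigma\in\cplx}(-1)^{\dim\sigma}.
\]
\end{definition}

Put $K(u)=\int_u^\infty\kappa$. This function is uniformly continuous and vanishes on
$[T,\infty]$. Exchanging the integral with the finite sum gives
\begin{equation}\label{eq:sum}
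\psi_Y=\sum_{\sigma\subseteq Y}w(\sigma),\qquad\text{where }
w(\sigma):\xi\longmapsto(-1)^{\dim\sigma}K\big(\xi\cdot f(\sigma)\big).
\end{equation}

\section{Statistical properties}\label{sec:stat}

In our notation, the assertion of \citet{HL24} is that $L^{-d}\psi_{\Phi_L}(\lambda\xi)$
converges almost surely to a finite deterministic limit, for every stationary ergodic
$\Phi$ with finite moments, every filter satisfying~\eqref{eq:range}, every
$\xi\in\R_+^m$ and every $\lambda$ above a given $a>0$. Since $\lambda\xi$ is again in
$\R^m_+$, we omit $\lambda$.

\subsection{The law of large numbers}

Let $\Xi$ be a non-empty compact subset of $\{\xi\in\R^m_+:\xi_i>0\}$, possibly a single
point. Denote by $\|\cdot\|_\Xi$ the supremum norm on $\Xi$, and fix $R>0$ with
$R\geq\rho(T/\min_{\xi\in\Xi}\xi_i)$.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a stationary ergodic point process and let $f$ be translation invariant.
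Assume that
\begin{equation}\label{eq:integrable}
\E\Big[\max_{Y\subseteq\Phi_{R+d}}\|\psi_Y\|_\Xi\Big]<\infty.
\end{equation}
Then, almost surely and uniformly on $\Xi$,
\[
\frac{1}{L^d}\,\psi_{\Phi_L}\ \underset{L\to\infty}{\longrightarrow}\
H:=\sum_{k=0}^d\frac{(-1)^{d-k}}{k!\,(d-k)!}\;\E\big[\psi_{\Phi_{R+k}}\big].
\]
\end{theorem}

The proof is in Section~\ref{sec:proof-main}. The limit is thus determined by $d+1$
windows of bounded size. It depends on the law of $\Phi$ as well as on $\kappa$ and $f$,
a dependence that the published statement leaves out.

\begin{corollary}\label{cor:cases}
Let $\Phi$ be stationary and ergodic and let $f$ be translation invariant. The conclusion
of Theorem~\ref{thm:main} holds in each of the following cases.
\begin{enumerate}
\item The process $\Phi$ has finite moments, and there is an integer $q\geq1$ such that
the complexes $\cplx_{\xi,s}(Y)$, for $Y$ finite, $\xi\in\Xi$ and $s\leq T$, have no
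homology (over a fixed field) in degrees $k\geq q$.
\item One has $\E[2^{\#\Phi_\ell}]<\infty$ for all $\ell>0$.
\end{enumerate}
\end{corollary}

Case (i) with $q=d$ is the setting of the original argument, which sums over the degrees
$0,\ldots,d-1$. It includes the \Cech{} filter, because the nerve theorem identifies the
homology of a \Cech{} complex with that of a finite union of balls in $\R^d$. Case (ii)
allows any translation invariant filter. It includes the Poisson process, and also the
Ginibre process, whose point counts are sums of independent Bernoulli variables
\citep{HKPV06}. For both, $\E[2^{\#\Phi_\ell}]\leq\exp\E[\#\Phi_\ell]$. When the
hypotheses hold for every $\Xi$, a countable exhaustion shows that one null set serves
for all $\xi$ with $\xi_i>0$.

\subsection{Necessity of the hypotheses}

In the next two examples, $d=1$ and $\Phi=U+2\Z$ with $U$ uniform on $[0,2)$. This process
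is stationary and ergodic, and its point counts are bounded.

\begin{example}[Translation invariance]\label{ex:invariance}
Let $g$ be the indicator function of the set
$\bigcup_{n\geq1}\{x:(2n)!\leq|x|<(2n+1)!\}$. Take the function-\Cech{} filter
$f(\sigma)=(r(\sigma),\max_\sigma g)$, with $\xi=(1,1)$ and $\kappa=\1_{[0,1]}$. Simplices
of $\Phi$ of positive dimension have $r(\sigma)\geq1$, so by~\eqref{eq:sum},
$\psi_{\Phi_L}(\xi)$ is the number of points of $\Phi_L$ at which $g=0$. Hence
$L^{-1}\psi_{\Phi_L}(\xi)$ tends to $0$ along $L=2\cdot(2n+1)!$ and to $1/2$ along
$L=2\cdot(2n)!$.
\end{example}

\begin{example}[Positivity of $\xi_i$]\label{ex:positivity}
Take $f(\sigma)=(\diam\sigma,\dim\sigma)$, with $\xi=(0,1)$ and $\kappa=\1_{[1,2]}$. For
$1\leq s<2$, the complex $\cplx_{\xi,s}(\Phi_L)$ is the complete graph on
$N=\#\Phi_L\sim L/2$ vertices. Hence $\psi_{\Phi_L}(\xi)=N-\binom N2$ and
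$L^{-1}\psi_{\Phi_L}(\xi)\to-\infty$.
\end{example}

It remains to compare~\eqref{eq:integrable} with the assumption of finite moments.

\begin{proposition}\label{prop:sharp}
Let $f$ be translation invariant and let $\Xi=\{\xi\}$ with $\xi_i>0$. The following are
equivalent.
\begin{enumerate}
\item There are $C,q>0$ such that $|\psi_Y(\xi)|\leq C(1+\#Y)^q$ for all finite
$Y\subseteq\Lambda_{R+d}$.
\item Condition~\eqref{eq:integrable} holds for every point process with finite moments.
\item For every stationary ergodic $\Phi$ with finite moments,
$L^{-d}\psi_{\Phi_L}(\xi)$ converges almost surely to a finite limit.
\end{enumerate}
\end{proposition}

The implication from (iii) to (ii) says that~\eqref{eq:integrable} costs nothing:
whenever the published statement holds for such a triple $(f,\kappa,\xi)$, it is an
instance of Theorem~\ref{thm:main}. These equivalent conditions can fail for a standard
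filter.

\begin{example}[Integrability]\label{ex:rips}
Let $d=2$ and $m=1$, and take $f=\diam$, $\xi=1$, $\kappa=\1_{[1,2]}$ and $R=2$. For each
$k\geq2$, we construct in Section~\ref{sec:proof-rips} a set $Y_k\subseteq\Lambda_4$ of
$6k$ points with $|\psi_{Y_k}(1)|\geq 2^k/(48k^4)-1$. By Proposition~\ref{prop:sharp}, the
law of large numbers for the planar Vietoris--Rips filtration fails for some stationary
ergodic process with finite moments.
\end{example}

\subsection{Extensions}\label{sec:extensions}

\begin{remark}\label{rem:extensions}
The proof of Theorem~\ref{thm:main} applies unchanged in two other situations.
\begin{enumerate}
\item The filter may be a measurable function $f(\sigma,X)$ of the simplex and of the
configuration $X\supseteq\sigma$, provided that $f(\sigma+z,X+z)=f(\sigma,X)$ and that
$\rho$ and $i$ do not depend on $X$. For $Y\subseteq\Phi$, the transform $\psi_Y$ is then
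computed with $f(\cdot,\Phi)$. Indeed, invariance is only used in~\eqref{eq:shift} below,
to translate $Y$ and $\Phi$ together.
\item For fixed $t\in\R^m_+$, one may take
$w(\sigma)=(-1)^{\dim\sigma}\1\{f(\sigma)\leq t\}$ and $R\geq\rho(t_i)$. This gives the law
of large numbers for the Euler characteristic profile at $t$, under the corresponding
condition~\eqref{eq:integrable}.
\end{enumerate}
\end{remark}

Point (i) replaces the fixed function of Example~\ref{ex:invariance} by one that moves
with the process, such as a function of a kernel density estimator computed from all
of~$\Phi$. Finite moments are then enough.

\begin{corollary}\label{cor:function-cech}
Let $g_2,\ldots,g_m$ be measurable functions from configurations to $[0,\infty)$, let
$i=1$ and $\rho(t)=2t$, and let
\[
f(\sigma,X)=\Big(r(\sigma),\ \max_{x\in\sigma}g_2(X-x),\ \ldots,\
\max_{x\in\sigma}g_m(X-x)\Big).
\]
The conclusion of Theorem~\ref{thm:main} holds for every stationary ergodic process with
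finite moments.
\end{corollary}

\section{Proofs}\label{sec:proofs}

We rely on the ergodic theorem of \citet{W39} in its version for cubes; see
\citet[Chapter~10]{K02}. It states that if $\Phi$ is stationary and ergodic and $G$ is a
real measurable function with $\E|G(\Phi)|<\infty$, then
\begin{equation}\label{eq:wiener}
\frac1{L^d}\int_{\Lambda_L}G(\Phi-z)\dd z\ \underset{L\to\infty}{\longrightarrow}\
\E[G(\Phi)]\qquad\text{a.s.}
\end{equation}
The same is true when $G$ takes values in a separable Banach space and
$\E\|G(\Phi)\|<\infty$. To see this, choose a measurable $G'$ with finitely many values
and $\E\|(G-G')(\Phi)\|<\eps$, apply~\eqref{eq:wiener} to $\|G-G'\|$ and to the indicators
of the level sets of $G'$, and let $\eps\to0$ along a sequence.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

We regard $w$ as a map into the separable Banach space $C(\Xi)$. It is measurable, being
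a continuous function of $f(\sigma)$ where $f(\sigma)$ is finite and zero elsewhere.

\paragraph{Only small simplices contribute.}
If $w(\sigma)\neq0$, then $\xi\cdot f(\sigma)<T$ for some $\xi\in\Xi$. All
$x,y\in\sigma$ then satisfy $f_i(\{x,y\})\leq f_i(\sigma)\leq T/\xi_i$, so
that~\eqref{eq:range} gives $\diam\sigma\leq R$.

\paragraph{Sliding a window.}
Let $\sigma$ be such a simplex and let $\delta_1(\sigma),\ldots,\delta_d(\sigma)\leq R$ be
its widths in the coordinate directions. For $\ell\geq R$, the set
$\{z:\sigma\subseteq z+\Lambda_\ell\}$ is a box with sides $\ell-\delta_j(\sigma)$.
By~\eqref{eq:sum},
\[
P_L(\ell):=\frac1{L^d}\int_{\R^d}\psi_{\Phi_L\cap(z+\Lambda_\ell)}\dd z
=\frac1{L^d}\sum_{\sigma\subseteq\Phi_L}w(\sigma)\prod_{j=1}^d\big(\ell-\delta_j(\sigma)\big).
\]
Each product is a monic polynomial of degree $d$ in $\ell$, so its $d$-th finite
difference equals $d!$. Therefore
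\begin{equation}\label{eq:identity}
\frac1{L^d}\,\psi_{\Phi_L}=\sum_{k=0}^d\frac{(-1)^{d-k}}{k!\,(d-k)!}\,P_L(R+k).
\end{equation}

\paragraph{Passing to the limit.}
Fix $\ell\in\{R,\ldots,R+d\}$ and let $L>\ell$. For a configuration $X$, put
\[
G(X)=\psi_{X_\ell},\qquad M(X)=\max_{Y\subseteq X_{R+d}}\|\psi_Y\|_\Xi.
\]
Both $G(\Phi)$ and $M(\Phi)$ are integrable by~\eqref{eq:integrable}. Translation
invariance gives
\begin{equation}\label{eq:shift}
\psi_{\Phi\cap(z+\Lambda_\ell)}=G(\Phi-z)\qquad\text{and}\qquad
\big\|\psi_{\Phi_L\cap(z+\Lambda_\ell)}\big\|_\Xi\leq M(\Phi-z).
\end{equation}
The window $z+\Lambda_\ell$ lies inside $\Lambda_L$ when $z\in\Lambda_{L-\ell}$, and it
misses $\Lambda_L$ when $z\notin\Lambda_{L+\ell}$. Hence
\[
\Big\|P_L(\ell)-\frac1{L^d}\int_{\Lambda_{L-\ell}}G(\Phi-z)\dd z\Big\|_\Xi
\leq\frac1{L^d}\int_{\Lambda_{L+\ell}\setminus\Lambda_{L-\ell}}M(\Phi-z)\dd z.
\]
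Since $(L\pm\ell)^d\sim L^d$, the right-hand side tends almost surely to
$\E[M(\Phi)]-\E[M(\Phi)]=0$ by~\eqref{eq:wiener}. Applying~\eqref{eq:wiener} to $G$, we
get $P_L(\ell)\to\E[\psi_{\Phi_\ell}]$ in $C(\Xi)$ almost surely. Substituting these $d+1$
limits in~\eqref{eq:identity} proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:cases}}\label{sec:proof-cases}

Let $\cplx$ be a complex on at most $n$ vertices. Then $|\chi(\cplx)|\leq2^n$. If $\cplx$
has no homology in degrees $k\geq q$, the Euler--Poincar\'e formula gives
\begin{equation}\label{eq:polynomial}
|\chi(\cplx)|\leq\sum_{k<q}\dim H_k(\cplx)\leq\sum_{k<q}\binom n{k+1}\leq n^q.
\end{equation}
With $N=\#\Phi_{R+d}$, the maximum in~\eqref{eq:integrable} is thus at most
$\|\kappa\|_1N^q$ in case (i) and at most $\|\kappa\|_1 2^N$ in case (ii).\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Clearly (i) implies (ii), and (ii) implies (iii) by Theorem~\ref{thm:main}. Suppose that
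(i) fails, and put $D=R+d$. For each $k\geq1$ there is $Y_k\subseteq\Lambda_D$ with
$|\psi_{Y_k}(\xi)|\geq2(2+\#Y_k)^k$. We can therefore choose a complex number $u$ with
$u^4=1$ and an infinite set $I$ of positive integers such that
\[
a_k:=\operatorname{Re}\big(u\,\psi_{Y_k}(\xi)\big)\geq(2+\#Y_k)^k\qquad\text{for all }k\in I.
\]
Since $\sum_{k\in I}1/a_k<\infty$, there is a random element $J$ of $I$ with
$\mathbb P(J=k)=c/a_k$ for a constant $c>0$. Then $\E[a_J]=\infty$. On the other hand,
$\#Y_J$ has all its moments, because $(\#Y_k)^p/a_k\leq2^{p-k}$ for $k\geq p$.

Let $S=(2d+1)D$. Take independent copies $(J_z)_{z\in\Z^d}$ of $J$ and an independent
uniform point $U$ of $[0,S)^d$, and set
\[
\Phi=\bigcup_{z\in\Z^d}\big(U+Sz+Y_{J_z}\big).
\]
This process is stationary and ergodic, as a factor of the suspension of a Bernoulli
shift. It has finite moments, since a bounded set meets a bounded number of the cubes
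$Q_z=U+Sz+\Lambda_D$.

Condition on $U$. The boundary of $\Lambda_L$ can meet some $Q_z$ only if $L/2$ lies,
modulo $S$, in one of $2d$ intervals of length $D$. As $2dD<S$, there is a progression
$L_n=L_0+2nS$ along which this never happens. Distinct cubes $Q_z$ are more than $R$
apart, so $w$ vanishes on any simplex meeting two of them. By~\eqref{eq:sum} and
translation invariance,
\[
\operatorname{Re}\big(u\,\psi_{\Phi_{L_n}}(\xi)\big)
=\sum_{z\,:\,Q_z\subseteq\Lambda_{L_n}}a_{J_z}.
\]
The index sets increase with $n$, and their cardinality is asymptotic to $(L_n/S)^d$. The
terms are i.i.d., positive and of infinite mean. By the strong law of large numbers, the
sum divided by $L_n^d$ tends to infinity almost surely. Thus (iii) fails.\qed

\subsection{The construction in Example~\ref{ex:rips}}\label{sec:proof-rips}

We take a join of rotated copies of one configuration, in the manner of the constructions
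of Vietoris--Rips complexes with large Betti numbers in \citet{G11}. Let $\eps=1/(4k^2)$
and
\[
A=\big\{(\pm1/2,\,j\eps):j\in\{-1,0,1\}\big\}.
\]
Let $Y_k$ be the union of the images of $A$ under the rotations of angle $\pi l/k$, for
$0\leq l<k$. Two points from different copies lie within $\eps$ of two distinct,
non-opposite vertices of a regular $2k$-gon of diameter $1$. Their distance is therefore
at least $\sin(\pi/2k)-2\eps$ and at most $\cos(\pi/2k)+2\eps$. The inequality
$\sin x\geq2x/\pi$ on $[0,\pi/2]$ gives
\[
\sin(\pi/2k)\geq1/k>2\eps,\qquad\cos(\pi/2k)=1-2\sin^2(\pi/4k)\leq1-2\eps,
\]
so this distance lies in $(0,1]$.

It follows that $\#Y_k=6k$ and that, for $s\geq1$, a subset of $Y_k$ has diameter at most
$s$ if and only if its trace on each copy does. Since $1-\chi$ is the sum of
$(-1)^{\#\sigma}$ over all simplices and the empty set, we obtain
\[
1-\chi\big(\cplx_{1,s}(Y_k)\big)=\Big(1-\chi\big(\cplx_{1,s}(A)\big)\Big)^k.
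\]
For $1\leq s<\sqrt{1+\eps^2}$, the complex $\cplx_{1,s}(A)$ consists of two filled
triangles joined by three disjoint edges, and $\chi=6-9+2=-1$. For
$s\geq\sqrt{1+\eps^2}$, it is a cone with apex $(1/2,0)$, and $\chi=1$. Integrating over
$[1,2]$ gives
\[
\psi_{Y_k}(1)=1-2^k\big(\sqrt{1+\eps^2}-1\big)\leq1-\frac{2^k\eps^2}{3}
=1-\frac{2^k}{48k^4},
\]
which is the required bound.\qed

\subsection{Proof of Corollary~\ref{cor:function-cech}}

By Remark~\ref{rem:extensions}, it suffices to check~\eqref{eq:integrable}. Let
$Y\subseteq\Phi$ have $n$ points and write $\gamma_j(x)=g_j(\Phi-x)$. Group the terms
of~\eqref{eq:sum} according to the values $u_j=\max_\sigma\gamma_j$, for $2\leq j\leq m$.
There are at most $n^{m-1}$ groups. In each of them, use
\[
\1\{\max\nolimits_\sigma\gamma_j=u_j\}
=\1\big\{\sigma\subseteq\{\gamma_j\leq u_j\}\big\}-\1\big\{\sigma\subseteq\{\gamma_j<u_j\}\big\}
\]
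and expand the product over $j$. With $b=\sum_{j\geq2}\xi_ju_j$, the contribution of the
group becomes a signed sum of $2^{m-1}$ terms of the form
\[
\sum_{\sigma\subseteq Y'}(-1)^{\dim\sigma}K\big(\xi_1r(\sigma)+b\big)
=\int_\R\kappa(s)\,\chi\big(\{\sigma\subseteq Y':r(\sigma)\leq(s-b)/\xi_1\}\big)\dd s,
\]
where $Y'\subseteq Y$. The complexes on the right are \Cech{} complexes, so
\eqref{eq:polynomial} applies with $q=d$. Hence
$\|\psi_Y\|_\Xi\leq2^{m-1}\|\kappa\|_1\,n^{d+m-1}$, and~\eqref{eq:integrable} follows from
the finiteness of the moments.\qed

\end{document}
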